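# Optimal Feature Selection in Discriminant Analysis below the $s\log p$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the support of the discriminant direction in two-class Gaussian discriminant analysis with unknown covariance. Kolar and Liu proved that, under an irrepresentable condition, sparse discriminant analysis finds $s$ relevant variables among $p$ from order $s\log p$ observations. For signals of constant size their lower bound is only $\log p$. We close this gap and show that the answer depends on the maximum degree $d$ of the precision matrix. For well-conditioned covariances and signals of constant size, the minimax sample size is of order
$$\min(s,d^{3/2})\log p+d^2\log\Big(1+\frac{s\log p}{d^2}\Big)$$
for every $d$ and every $2\le s\le p/2$. For general signal sizes our bounds match up to constants outside one window, in which they differ by a factor of order at most $\sqrt{\log p}$. We also give a polynomial-time estimator that needs no irrepresentable condition and knows neither $s$ nor $d$. In its signal condition, the squared Mahalanobis distance can be replaced by the sum of the $d^2$ largest squared mean differences. It can therefore succeed with far fewer observations than relevant variables.

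**Keywords:** discriminant analysis; variable selection; sparse precision matrix; minimax sample size

## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\{1,2\}$, where $\mathbb P(Y=k)=\pi_k$ and
$$X\mid Y=k\ \sim\ \mathcal N(\mu_k,\Sigma),\qquad k=1,2 .$$
Put $\mu=\mu_2-\mu_1$ and $\Omega=\Sigma^{-1}$. The Bayes classifier thresholds $\beta'X$, where $\beta=\Omega\mu$. The variables relevant to classification are thus those in $T=\operatorname{supp}(\beta)$, and we ask how many observations are needed to find them. Write $s=|T|\ge1$, $\beta_{\min}=\min_{j\in T}|\beta_j|$ and $\Delta^2=\mu'\Omega\mu$.

One line of work assumes only that $\beta$ is sparse. Cai and Liu (2011) and Cai and Zhang (2019) study estimation and classification risk in this setting. Mai, Zou and Yuan (2012) introduced the $\ell_1$-penalized sparse discriminant analysis (SDA) estimator and proved that it selects $T$ when $n\gg s^2\log p$. The main theorem of Kolar and Liu (2015) sharpens this result. Up to conditioning constants and $\log\log n$ terms, it requires the irrepresentable condition $\|\Sigma_{T^cT}\Sigma_{TT}^{-1}\operatorname{sgn}(\beta_T)\|_\infty\le1-\alpha$ together with
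$$n\gtrsim s\log p,\qquad \beta_{\min}^2\gtrsim\frac{1+\Delta^2}{n}\Big(\log s\ \vee\ \|\Sigma_{TT}^{-1}\operatorname{sgn}(\beta_T)\|_\infty^2\log p\Big).\tag{1.1}$$
Gaynanova and Kolar (2015) obtain the same sample size for several classes.

The lower bound of Kolar and Liu is $n\gtrsim\beta_{\min}^{-2}\log p$, and it matches (1.1) only for bounded $\Delta$. As they point out, signals of constant size leave a gap between $\log p$ and $s\log p$.

A second line of work assumes that $\Omega$ is sparse. Witten and Tibshirani (2009) plug in a regularized estimate of $\Omega$. Fan, Jin and Yao (2013) find the phase diagram for classification when the degree of $\Omega$ is polylogarithmic. To our knowledge, the sample size needed to recover $T$ has not been determined as a function of the degree.

### 1.1 Main Results

Fix $M\ge2$ and assume throughout that
$$\pi_1\wedge\pi_2\ge 1/M,\qquad \Lambda_{\min}(\Sigma)\ge1/M,\qquad \max_j\Sigma_{jj}\le M.\tag{1.2}$$
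Let $d\in\{1,\dots,p-1\}$ bound the number of nonzero off-diagonal entries in each row of $\Omega$. The value $d=p-1$ imposes no restriction. Let $\Delta_d^2$ be the sum of the $d^2$ largest values of $\mu_j^2$, or of all of them if $d^2\ge p$.

Our first result (Theorem 1) is a polynomial-time estimator which, given a number $\tau\le\beta_{\min}$, recovers $\operatorname{sgn}(\beta)$ as soon as
$$n\gtrsim\big(1+\Delta^2\wedge\Delta_d^2\big)\frac{\log p}{\tau^2}.\tag{1.3}$$
Compared with (1.1), this removes the irrepresentable condition, the factor $\|\Sigma_{TT}^{-1}\operatorname{sgn}(\beta_T)\|_\infty$ and the requirement $n\gtrsim s\log p$. It also replaces $\Delta$ by $\Delta\wedge\Delta_d$. For bounded degree and signals of constant size, the sample size falls from $s\log p$ to $\log p$.

Our second result (Theorems 2 and 3) concerns well-conditioned problems with $\beta_{\min}\ge\tau$ and $\|\mu\|_\infty\le\rho\tau$. Define
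$$N_*=\frac{\log p}{\tau^2}+\rho^2\left\{\min\Big(s,\ d+\frac{d^{3/2}}{\rho}\Big)\log p+d^2\log\Big(1+\frac{s\log p}{d^2}\Big)\right\}.\tag{1.4}$$
Every procedure fails when $n\le cN_*$, and one succeeds when $n\ge C(N_*+d\tau^{-1}\log p)$. The extra term is at most $N_*$ unless $d^{-1}<\tau<\rho^{-1}d^{-1/2}$. In particular, the bounds match in the constant-signal regime that Kolar and Liu left open.

Several of our tools have precedents in regression.

- The estimator uses multi-stage convex relaxation (Zhang, 2013), nodewise regression (Meinshausen and Bühlmann, 2006) and debiasing (Zhang and Zhang, 2014; Javanmard and Montanari, 2014; Cai and Guo, 2017).
- The logarithm in (1.4) is of the type found for linear functionals of a sparse Gaussian mean by Collier et al. (2017, 2018).
- Lower bounds that hide correlations among many irrelevant variables appear in Ren et al. (2015) and Cai and Guo (2017).
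- The closest work is Xie and Huang (2026), on testing one linear functional in sparse regression with unknown design. They debias the large loadings and plug in the small ones, which is the idea behind $\Delta_d$. Their lower bound has two terms analogous to the $d^2$ and $d^{3/2}$ terms of (1.4).

Our problem differs from theirs in three ways. The loading $\mu$ is unknown. There are $p$ functionals to control at once, without losing logarithms. Finally, the least favorable models must keep every row of $\Omega$ sparse and every entry of $\Omega\mu$ either zero or at least $\tau$ in magnitude.

Section 2 analyzes the polynomial-time estimator and Section 3 gives the lower bound. Section 4 presents a decoder that attains it. Sections 5 and 6 discuss consequences and limitations. Longer proofs are in the appendix.

### 1.2 Notation

We write $L=\log p$ and $\|v\|_A^2=v'Av$, and $\mathbf 1_A$ is the indicator vector of a set $A$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The subscript $-j$ deletes coordinate or column $j$. The map $\operatorname{soft}_u(x)=\operatorname{sgn}(x)(|x|-u)_+$ acts coordinatewise.

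Constants $c,C>0$ depend only on $M$ and may change from line to line. "With high probability" means with probability at least $1-Cp^{-3}$. The labels (C1)–(C5) refer to the standard facts in Appendix C.

## 2 Sparsistency of an Adaptive Estimator

We first express the signs of $\beta$ through nodewise regressions. We then define the estimator, state its guarantee and prove it.

### 2.1 Population Version Analysis

Within a class, the regression of $X_j$ on $X_{-j}$ has coefficient vector $\theta_j=-\Omega_{-j,j}/\Omega_{jj}$, which is $d$-sparse. Its residual variance is $1/\Omega_{jj}\in[1/M,M]$. Define
$$\gamma_j=\mu_j-\theta_j'\mu_{-j}=\beta_j/\Omega_{jj}.\tag{2.1}$$
If $\beta_{\min}\ge\tau$, then $|\gamma_j|\ge\tau/M$ on $T$ and $\gamma_j=0$ elsewhere. It therefore suffices to estimate every $\gamma_j$ with error less than $\tau/(2M)$.

**Lemma 1.** *If $\beta_{\min}\ge\tau$, then*
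$$s\tau^2\le\tau\|\beta\|_1\le M\Delta^2\le M^2\|\mu_T\|^2 .$$
*If in addition $\Delta_d^2<\Delta^2/M$, then $\Delta_d\ge d\tau/M$.*

*Proof.* We have $s\tau^2\le\tau\|\beta\|_1\le\|\beta\|^2\le M\beta'\Sigma\beta=M\Delta^2$. Also $\Delta^2=\beta_T'\mu_T\le\sqrt M\Delta\|\mu_T\|$. In the second case $\Delta_d<\|\mu_T\|$, which forces $d^2<s$. Hence $\Delta_d^2\ge(d^2/s)\|\mu_T\|^2\ge d^2\tau^2/M^2$. ∎

### 2.2 Sample Version Analysis

Let $n_1,n_2$ be the class sizes, $\hat\mu$ the difference of the class means, and $n_0=n-2$. Multiply the data matrix by an $n_0\times n$ matrix whose orthonormal rows are orthogonal to both class indicators, and call the result $U$. Then $S=U'U/n_0$ is the pooled covariance matrix. Given the labels, $U$ has independent $\mathcal N(0,\Sigma)$ rows and is independent of $\hat\mu\sim\mathcal N(\mu,\nu\Sigma)$, where $\nu=1/n_1+1/n_2$.

Put
$$\lambda=\frac{\tau}{768M},\qquad R=c_0\tau\sqrt{n/L},$$
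where $c_0=c_0(M)$ is a small constant. The estimator is defined by three steps. If a required quantity does not exist, it returns zero.

**Step 1 (choice of method).** Compute
$$\hat\Delta=\min\{\|v\|_S:\|Sv-\hat\mu\|_\infty\le\lambda\},$$
with $\min\emptyset=\infty$. Use Step 2 if $\hat\Delta\le R$, and Step 3 otherwise.

**Step 2 (iterated penalization).** Start with $A=\emptyset$ and repeat the following $\lceil\log_2p\rceil+1$ times:
$$v\leftarrow\arg\min_v\ \tfrac12v'Sv-\hat\mu'v+\lambda\|v_{A^c}\|_1,\qquad A\leftarrow\{j:|v_j|>\tau/3\}.\tag{2.2}$$
Return $\operatorname{sgn}(v)$.

**Step 3 (partially debiased nodewise regression).** For each $j$ compute
$$\hat\theta_j\in\arg\min_\theta\ \frac{\|U_j-U_{-j}\theta\|^2}{2n_0}+12M\sqrt{\frac L{n_0}}\,\|\theta\|_1,$$
$$\hat w_j\in\arg\min_w\big\{\|S_{-j,-j}w-\hat\mu_{-j}\|_\infty:\ w'S_{-j,-j}w\le R^2\big\},$$
$$\hat\gamma_j=\hat\mu_j-\hat\theta_j'\hat\mu_{-j}-\hat w_j'U_{-j}'(U_j-U_{-j}\hat\theta_j)/n_0 .$$
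Return the signs $\operatorname{sgn}(\hat\gamma_j)\,1\{|\hat\gamma_j|>\tau/(2M)\}$.

The estimator solves $O(p)$ convex programs. Its only inputs besides the data are $\tau$ and $M$.

**Theorem 1.** *Assume (1.2) and $\beta_{\min}\ge\tau$. There are constants $c_0$ and $K$, depending only on $M$, such that if*
$$n\ge K\big(1+\Delta^2\wedge\Delta_d^2\big)\frac{\log p}{\tau^2},\tag{2.3}$$
*then the estimator returns $\operatorname{sgn}(\beta)$ with probability at least $1-Cp^{-2}$.*

The largest eigenvalue of $\Sigma$ may diverge. The correction in Step 3 matters when the entries of $\mu$ are unequal. Without it, the usual $\ell_1$ bound for the Lasso gives $d^2\|\mu\|_\infty^2$ in place of $\Delta_d^2$, which can be larger by a factor $d^2$.

### 2.3 Proof of Sparsistency

By Lemma 1, $\Delta\wedge\Delta_d\ge\tau/M$, so (2.3) gives $n\ge KL/M^2$. A binomial tail bound then gives $n_1\wedge n_2\ge n/(2M)$ with high probability. In all upper bounds we condition on such labels. Then $\nu\le4M/n$, and with high probability
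$$\|\hat\mu-\mu\|_\infty\le C\sqrt{L/n}.\tag{2.4}$$
The next three lemmas assume (1.2) and $\beta_{\min}\ge\tau$. They are proved in Appendix A.1.

**Lemma 2.** *There is $K_1=K_1(M)$ such that, if $n\ge K_1(1+\Delta^2)L/\tau^2$, then Step 2 returns $\operatorname{sgn}(\beta)$ with probability at least $1-Cp^{-2}$.*

**Lemma 3.** *For every small enough $c_0$ there is $K_2=K_2(M,c_0)$ such that, if $n\ge K_2(1+\Delta_d^2)L/\tau^2$ and $n\ge K_2d^2L$, then Step 3 returns $\operatorname{sgn}(\beta)$ with probability at least $1-Cp^{-2}$.*

**Lemma 4.** *There is $K_3=K_3(M)$ such that, if $n\ge K_3(1+\tau^{-2})L$, then $\Delta\le4\hat\Delta$ with high probability. If also $n\ge K_3(1+\Delta^2)L/\tau^2$, then $\hat\Delta\le2\Delta$ with high probability.*

Choose $c_0$ as in Lemma 3 with $c_0^2\le1/(32K_1)$, and then take $K$ large.

Suppose first that $\Delta_d^2\ge\Delta^2/M$. Then $n\ge(K/M)(1+\Delta^2)L/\tau^2$. Lemma 4 gives $\hat\Delta\le2\Delta\le R$, so Step 2 is used, and Lemma 2 applies.

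Suppose next that $\Delta_d^2<\Delta^2/M$. By Lemma 1 and (2.3), $n\ge Kd^2L/M^2$, so Step 3 is correct by Lemma 3. If $\Delta>4R$, then Step 3 is the one used, by Lemma 4. If $\Delta\le4R$, then
$$K_1(1+\Delta^2)L/\tau^2\le(K_1/K+16K_1c_0^2)\,n\le n,$$
so Step 2 is correct as well. This proves Theorem 1. ∎

## 3 Lower Bound

Let $\pi_1=\pi_2=1/2$, $2\le s\le p/2$, $\tau>0$ and $\rho\ge2$. Let $\Theta=\Theta(s,d,\tau,\rho)$ be the set of triples $(\mu_1,\mu_2,\Sigma)$ such that the eigenvalues of $\Sigma$ lie in $[1/M,M]$, the degree of $\Omega$ is at most $d$, and
$$|T|=s,\qquad\beta_{\min}\ge\tau,\qquad\|\mu\|_\infty\le\rho\tau .$$
Unlike in the lower bound of Kolar and Liu, $\Sigma$ varies over the parameter space.

**Theorem 2.** *There are absolute constants $c>0$ and $p_0$ such that, if $p\ge p_0$ and $n\le cN_*$, then every estimator $\Psi$ of $T$ satisfies*
$$\sup_\Theta\mathbb P(\Psi\ne T)\ge1-2p^{-1/4}.$$

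The proof, in Appendix A.2, reveals $s-1$ relevant variables and hides the last one, $j$, in three ways. In the first, $j$ has a small mean difference. In the second, $j$ has no mean difference and is relevant only through weak correlations with a random subset of the revealed variables. In the third, $j$ is linked to the revealed variables through a random set of intermediaries whose own discriminant coefficients cancel exactly. The third construction produces the exponent $3/2$.

## 4 A Minimax Decoder

We now give a benchmark procedure that attains the lower bound. It knows the parameters of $\Theta$, and we make no claim about its running time.

**Theorem 3.** *There are a constant $K=K(M)$ and a decoder depending on $(s,d,\tau,\rho,M)$ such that, if*
$$n\ge K\Big(N_*+\frac{d\log p}{\tau}\Big),$$
*then the decoder returns $\operatorname{sgn}(\beta)$ with probability at least $1-Cp^{-2}$, uniformly over $\Theta$.*

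By (2.1), the task is to estimate one linear functional of each $\theta_j$. We use the following lemma, proved in Appendix B.2.

**Lemma 5.** *Let $y=X\theta+\sigma\varepsilon$, where $X\in\mathbb R^{2m\times(p-1)}$ has independent $\mathcal N(0,\Gamma)$ rows, $\varepsilon\sim\mathcal N(0,I)$ is independent of $X$, and $\|\theta\|_0\le d$. Suppose that $\sigma^2$ and the eigenvalues of $\Gamma$ lie in $[1/M,M]$. Let $\xi$ be a fixed vector with $\|\xi\|_\infty\le1$ and $\|\xi\|^2\le s$. Put*
$$\ell=\log\Big(e+\frac{sL}{d^2}\Big),\qquad r=\sqrt{\frac{dL+d^2\ell}{m}}+\frac{d^{3/2}L}{m}.$$
*If $r\le c$, there is an estimator, depending only on $(X,y,\xi,s,d,M)$, that is within $Cr$ of $\xi'\theta$ with high probability.*

Two devices keep extra logarithms out of $r$. First, we threshold debiased coordinates with a function whose Gaussian average has almost no slope at zero, so the remaining bias enters only at second order. Second, the law of $y$ given $X$ does not involve $\Gamma$. A search for the debiasing matrix of smallest conditional risk therefore does as well as an oracle that knows $\Gamma$.

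## 5 Implications of Our Results

Let $n_*$ be the smallest $n$ for which some estimator has error probability at most $1/2$ throughout $\Theta$.

**Corollary 1.** *For $p\ge p_0(M)$ we have $cN_*\le n_*\le C\sqrt L\,N_*$. Moreover $n_*\asymp N_*$ under any one of the conditions*
$$\rho\tau\ge d^{-1/2},\qquad\tau\le d^{-1},\qquad d^2\ge sL,\qquad d\ge s,\qquad d^2\le sp^{-\epsilon},$$
*where in the last case the constants also depend on $\epsilon>0$.*

*Proof.* The lower bound is Theorem 2. On $\Theta$ we have $\Delta^2\le Ms\rho^2\tau^2$ by Lemma 1, and $\Delta_d^2\le d^2\rho^2\tau^2$. Theorem 1 therefore gives
$$n_*\le C\{\tau^{-2}+\rho^2(s\wedge d^2)\}L.\tag{5.1}$$
Also
$$d^2\log(1+sL/d^2)\ge(d^2\wedge sL)\log2.\tag{5.2}$$
So (5.1) is at most $CN_*$ if $d^2\ge sL$ or $d\ge s$.

Otherwise we use Theorem 3 and bound $dL/\tau$. It is at most $\sqrt L(L/\tau^2+d^2)\le C\sqrt LN_*$. Under the first condition it is at most $\rho d^{3/2}L$, which is at most $N_*$ unless the minimum in (1.4) equals $s$; in that case (5.1) suffices. Under the second condition it is at most $L/\tau^2$. Under the last it is at most $L/\tau^2+d^2L\le CN_*/\epsilon$. ∎

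By (5.1) and (5.2), the polynomial-time estimator is always within a factor $C\log p$ of optimal. It is optimal up to constants when $d$ is bounded, when $d^2\le sp^{-\epsilon}$, when $d^2\ge s\log p$, and when $d\ge s$.

With no restriction on the graph, $n_*\asymp(1+s\rho^2\tau^2)\tau^{-2}\log p$. Since $s\rho^2\tau^2$ is the order of the largest $\Delta^2$ in $\Theta$, the factor $1+\Delta^2$ in (1.1) cannot be removed in general.

For fixed $\tau$ and $\rho$, Theorems 1–3 give the formula in the abstract. It contains the following regimes.

| Regime | Order of $n_*$ |
|---|---|
| $d$ bounded | $\log p$ |
| $d^{3/2}\le s$ and $\log p\ge\sqrt d\log s$ | $d^{3/2}\log p$ |
| $d^2\le sp^{-\epsilon}$ | $d^2\log p$ |
| $d^2\asymp s$ and $s\ge\log^4p$ | $s\log\log p$ |
| $d^2\ge s\log p$ or $d^{3/2}\ge s$ | $s\log p$ |

Both ends of the gap of Kolar and Liu are thus attained.

No sharper analysis of their two procedures could give the first row. The SDA estimator solves a Lasso problem with $n$ observations, so it always has a solution with at most $n$ nonzero entries. Their exhaustive search decoder inverts $S_{TT}$. Both need $n\ge s$.

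## 6 Discussion

### 6.1 Knowledge of the Signal Level

Some side information, such as $\tau$, is unavoidable in Theorem 1. Take $|T_0|=s-1$, $j\notin T_0$, $n=\lceil KsL\rceil$, $\epsilon^2=2KL/n$ and $\mu=\mathbf 1_{T_0}+\epsilon e_j$. Consider two covariance matrices.

- If $\Sigma=I$, then $T=T_0\cup\{j\}$, and (2.3) holds with $d=1$ and $\tau=\epsilon$.
- If $\Sigma=I+\epsilon(e_j\mathbf 1_{T_0}'+\mathbf 1_{T_0}e_j')/(s-1)$, then $\beta=\mathbf 1_{T_0}$, and (2.3) holds with $\tau=1$.

For large $s$, the Kullback–Leibler divergence between the two samples is at most $n\epsilon^2/(s-1)=2KL/(s-1)$. When $s\gg\log p$, no single procedure can succeed on both.

### 6.2 Limitations

The theorem of Kolar and Liu also covers some matrices with small $\Lambda_{\min}(\Sigma)$, which (1.2) excludes. Within (1.2), their conditions imply (1.3) with $\tau=\beta_{\min}$, up to constants, whenever $\Lambda_{\max}(\Sigma_{TT})$ is bounded or $\log s\asymp\log p$. Outside these cases the two sets of hypotheses are not nested.

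We have not determined the exact order of $n_*$ when all five conditions of Corollary 1 fail. We also do not know whether the rates $d^{3/2}\log p$ and $s\log\log p$ are attainable in polynomial time.

## A Proofs of Main Results

### A.1 Proofs of Results in Section 2

**Proof of Lemma 2.** Lemma 1 gives $n\ge K_1sL/M$. By (C1), with high probability,
$$0.9\,\Sigma_{TT}^{-1}\preceq S_{TT}^{-1}\preceq1.1\,\Sigma_{TT}^{-1},\qquad\hat\mu_T'S_{TT}^{-1}\hat\mu_T\le C(1+\Delta^2).\tag{A.1}$$
Let $\beta^\circ$ equal $S_{TT}^{-1}\hat\mu_T$ on $T$ and zero elsewhere, and put $g=S\beta^\circ-\hat\mu$.

Fix $j$ and let $J=T\setminus\{j\}$. Let $\vartheta$ and $\sigma^2\in[1/M,M]$ be the coefficient vector and residual variance in the population regression of coordinate $j$ on $J$. Since $\beta$ is supported in $J\cup\{j\}$, we have $\mu_j-\vartheta'\mu_J=\sigma^2\beta_j$. Hence, given $(U_J,\hat\mu_J)$,
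$$z_j:=\hat\mu_j-S_{jJ}S_{JJ}^{-1}\hat\mu_J\ \sim\ \mathcal N\Big(\sigma^2\beta_j,\ \sigma^2\big(\nu+\hat\mu_J'S_{JJ}^{-1}\hat\mu_J/n_0\big)\Big).$$
The quadratic form here is at most the one in (A.1). Thus $|z_j-\sigma^2\beta_j|\le C\tau/\sqrt{K_1}$ with high probability.

For $j\notin T$ we have $g_j=-z_j$. For $j\in T$ we have $\beta^\circ_j=(S_{TT}^{-1})_{jj}z_j$, and $\sigma^2(S_{TT}^{-1})_{jj}\in[0.9,1.1]$. For large $K_1$, a union bound gives, with probability at least $1-Cp^{-2}$,
$$g_T=0,\quad\|g\|_\infty\le\lambda/2,\quad\operatorname{sgn}(\beta^\circ)=\operatorname{sgn}(\beta),\quad\min_{j\in T}|\beta_j^\circ|\ge2\tau/3 .$$
We work on this event and on the event in (C3).

Suppose that $|A\triangle T|\le s$, and write $v=\beta^\circ+h$. The objective in (2.2) at $v$, minus its value at $\beta^\circ$, is at least
$$\tfrac12h'Sh+\tfrac\lambda2\|h_{(A\cup T)^c}\|_1-\lambda\|h_{A\triangle T}\|_1 .$$
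If the difference is nonpositive, then $\|h\|_1\le3\sqrt{2s}\|h\|$. By (C3), $h'Sh\ge\|h\|^2/(64M)$, and therefore
$$\|h\|\le128M\lambda\,|A\triangle T|^{1/2}=\tfrac\tau6|A\triangle T|^{1/2}.$$
So a minimizer exists, and every minimizer obeys this bound.

Let $A^+$ be the updated set. Every $j\in A^+\triangle T$ has $|h_j|\ge\tau/3$, so $|A^+\triangle T|\le|A\triangle T|/4$. After $\lceil\log_2p\rceil$ rounds $A=T$, and the last round gives $h=0$. ∎

**Proof of Lemma 3.** Fix $j$. Write $X=U_{-j}$, $\Gamma=\Sigma_{-j,-j}$, $G=X'X/n_0$ and $U_j=X\theta_j+\sigma\varepsilon$. Here $\varepsilon$ is standard Gaussian and independent of $(X,\hat\mu)$. Then
$$\hat\gamma_j-\gamma_j=\big[(\hat\mu-\mu)_j-\theta_j'(\hat\mu-\mu)_{-j}\big]+(\hat\theta_j-\theta_j)'(G\hat w_j-\hat\mu_{-j})-\sigma\hat w_j'X'\varepsilon/n_0 .$$
The first term is $\mathcal N(0,\nu\sigma^2)$. Given $(X,\hat\mu)$, the last is centered Gaussian with variance at most $MR^2/n_0$. With high probability, these two terms contribute at most $C\sqrt{L/n}+Cc_0\tau$.

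For the middle term, let $u$ keep the $d^2$ entries of $\mu_{-j}$ of largest magnitude and set the others to zero. Then $\|u\|\le\Delta_d$ and $\|\mu_{-j}-u\|_\infty\le\Delta_d/d$. Put $w=\Gamma^{-1}u$. By (C2), with high probability,
$$\|w\|_G\le2\sqrt M\Delta_d\le R,\qquad\|Gw-u\|_\infty\le C\Delta_d\sqrt{L/n},$$
provided $K_2\ge4M/c_0^2$. So $w$ is feasible in the definition of $\hat w_j$. By (2.4) and Lemma 6 below, the middle term is at most
$$Cd\sqrt{\frac Ln}\Big(\frac{\Delta_d}d+(1+\Delta_d)\sqrt{\frac Ln}\Big)\le C(1+\Delta_d)\sqrt{\frac Ln},$$
where we used $n\ge d^2L$.

Altogether $|\hat\gamma_j-\gamma_j|\le C(c_0+K_2^{-1/2})\tau$, with $C$ independent of $c_0$ and $K_2$. This is less than $\tau/(2M)$ for small $c_0$ and large $K_2$. A union bound over $j$ completes the proof. ∎

**Proof of Lemma 4.** By (C2) and (2.4), with high probability,
$$\|\hat\mu-\mu\|_\infty\le\lambda,\qquad\|\beta\|_S\le2\Delta,\qquad\|S\beta-\hat\mu\|_\infty\le C(1+\Delta)\sqrt{L/n}.$$
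For any $v$ that is feasible in Step 1, Lemma 1 gives
$$\Delta^2=\beta'\mu\le\beta'Sv+2\lambda\|\beta\|_1\le2\Delta\|v\|_S+\Delta^2/2 .$$
Hence $\Delta\le4\hat\Delta$. Under the second hypothesis $\beta$ itself is feasible, so $\hat\Delta\le2\Delta$. ∎

### A.2 Proof of Theorem 2

Constants in this proof are absolute. Fix $T_0$ with $|T_0|=s-1$, and let $\mu_1=0$.

For each $j\notin T_0$ we construct a mixture $P_j$ of sample laws from $\Theta$, all having support $T_j=T_0\cup\{j\}$. We also construct a law $Q$, the same for every $j$, such that
$$\mathbb E_Q(dP_j/dQ)^2\le\sqrt p.\tag{A.2}$$
This suffices. Indeed, there are $p-s+1\ge p/2$ values of $j$, and two applications of the Cauchy–Schwarz inequality give
$$\frac1{p-s+1}\sum_jP_j(\Psi=T_j)\le\frac{p^{1/4}}{p-s+1}\sum_jQ(\Psi=T_j)^{1/2}\le\sqrt2\,p^{-1/4}.$$

We have $N_*\le N_1+N_2+N_3$, where
$$N_1=\frac L{\tau^2},\qquad N_2=\rho^2\Big\{(s\wedge d)L+d^2\log\Big(1+\frac{sL}{d^2}\Big)\Big\},\qquad N_3=(\rho^2s\wedge\rho d^{3/2})L .$$
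It is thus enough to obtain (A.2) when $n\le cN_i$, separately for each $i$.

Let $\phi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. For symmetric $F,\tilde F$ of norm at most $1/2$, Gaussian integration gives
$$\int\frac{\phi_{I+F}\,\phi_{I+\tilde F}}{\phi_I}=\det(I-F\tilde F)^{-1/2}.\tag{A.3}$$
Suppose that $F$ is supported on $J_1\times J_1$ and $\tilde F$ on $J_2\times J_2$, and put $J=J_1\cap J_2$. The identity $\det(I-AB)=\det(I-BA)$ shows that the determinant equals $\det(I-F_{JJ}\tilde F_{JJ})$. Expand its logarithm and use
$$|\operatorname{tr}(F_{JJ}\tilde F_{JJ})^i|\le4^{1-i}\|F_{JJ}\|_F\|\tilde F_{JJ}\|_F .$$
This gives
$$\det(I-F\tilde F)^{-1/2}\le\exp\big(\|F_{JJ}\|_F\|\tilde F_{JJ}\|_F\big).\tag{A.4}$$

**First ensemble.** Take $\Sigma=I$, with $\mu=\tau\mathbf 1_{T_j}$ under $P_j$ and $\mu=\tau\mathbf 1_{T_0}$ under $Q$. The second moment in (A.2) is at most $e^{n\tau^2}$. So (A.2) holds for $n\le N_1/2$.

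In the other two ensembles, $\mu=\rho\tau\mathbf 1_{T_0}$ under every law. After the known class means are subtracted, the data are $n$ centered Gaussian vectors and uninformative labels.

**Second ensemble.** Let $k=d\wedge(s-1)$, and let $A$ be a uniformly random $k$-subset of $T_0$. Put
$$u=\frac{\mathbf 1_A}{\rho k},\qquad\Sigma=I-e_ju'-ue_j'.$$
Since $\|u\|\le1/2$, the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$. The matrix $\Omega$ differs from $I$ only on the block $A\cup\{j\}$, so its degree is at most $k$. Solving $\Sigma\beta=\mu$ gives
$$\beta=\mu+\frac{\tau(e_j+u)}{1-\|u\|^2}.$$
The model therefore lies in $\Theta$ and has support $T_j$.

Let $Q$ have covariance $I$. For two independent draws $A,\tilde A$, the right side of (A.3) is $(1-u'\tilde u)^{-1}\le e^{2u'\tilde u}$. With $x=2n/(\rho k)^2$, (C5) gives
$$\mathbb E_Q(dP_j/dQ)^2\le\mathbb Ee^{x|A\cap\tilde A|}\le\min\Big\{e^{xk},\ \exp\Big(\frac{k^2(e^x-1)}{s-1}\Big)\Big\}.$$
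So (A.2) holds if
$$n\le\frac{\rho^2kL}4\qquad\text{or}\qquad n\le\frac{\rho^2k^2}2\log\Big(1+\frac{(s-1)L}{2k^2}\Big).$$
If $k=d$, the larger of these bounds is at least $cN_2$. If $k=s-1$, the first is at least $cN_2$, because $N_2\le2\rho^2sL$.

**Third ensemble.** Put
$$k=\big\lfloor\tfrac18\min\{d,(\rho s)^{2/3}\}\big\rfloor,$$
and let $k_0$ be a large absolute constant. We have $N_3\le CN_2$ in each of three cases: if $d>s$; if $d>L^2$, by (5.2); and if $k<k_0$, since then $N_3\le C\rho L$. We may therefore assume that $d\le s\wedge L^2$ and $k\ge k_0$. Then $N_3\le C\rho k^{3/2}L$.

Let $g=\lceil\sqrt k/\rho\rceil\le k$. Since $k(g+1)\le k^{3/2}/\rho+2k\le s/2$, we can fix disjoint $k$-subsets $A,A_1,\dots,A_g$ of $T_0$. Extend the sequence to $A_1,\dots,A_k$ with period $g$.

Put $a^2=1/(\rho k^{3/2})$. Define matrices $B$ and $V$, with rows indexed by $0,\dots,k$, by
$$B_0=\frac{\mathbf 1_A'}{\rho k},\qquad B_i=\frac a{\sqrt k}(\mathbf 1_{A_i}-\mathbf 1_A)'\quad(i\ge1),\qquad V=I+a\sum_{i=1}^k(e_0e_i'+e_ie_0').$$
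The columns of $B$ are indexed by $T_0$.

Let $H=(j,j_1,\dots,j_k)$, where $j_1,\dots,j_k$ are drawn uniformly without replacement from the complement of $T_j$. Set
$$\Omega_{HH}=V^{-1},\qquad\Omega_{HT_0}=\Omega_{T_0H}'=B,$$
and let all other entries of $\Omega$ agree with $I$.

We check that this model lies in $\Theta$. Its degree is at most $3k\le d$. We have $\|V-I\|=a\sqrt k\le k^{-1/4}$ and $\|B\|_F^2\le3k^{-1/2}$, so $\|\Omega-I\|\le Ck^{-1/4}$. This gives the eigenvalue condition when $k_0$ is large. Finally, the row $B_0$ sums to $1/\rho$ and every other row of $B$ sums to zero. Hence $\beta=\rho\tau\mathbf 1_{T_0}+\tau e_j$.

Next we bound the rows of $VB$. For $i\ge1$, $\|(VB)_i\|=\|B_i+aB_0\|\le3a$. In row zero the terms on $A$ cancel, because $a^2\sqrt k=1/(\rho k)$. What remains is
$$(VB)_0=\frac1{\rho k^2}\sum_{i=1}^k\mathbf 1_{A_i}'.$$
This row has $\ell_1$ norm $1/\rho$ and entries at most $2/(\rho kg)$. Thus $\|(VB)_0\|^2\le2/(\rho^2kg)\le2a^2$.

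For $Z\sim\mathcal N(0,\Omega^{-1})$ we have
$$Z_{T_0}\sim\mathcal N(0,\Xi),\qquad\Xi=(I-B'VB)^{-1},\qquad Z_H\mid Z_{T_0}\sim\mathcal N(-VBZ_{T_0},V).$$
The matrix $\Xi$ does not depend on $H$. Let $Q$ have covariance $\operatorname{diag}(\Xi,I)$, and replace $Z_{T_0}$ by $\Xi^{-1/2}Z_{T_0}$ under all laws. Then $Q$ has covariance $I$, and the model has covariance $I+F$, where $F$ is supported on the block $T_0\cup H$ and
$$F_{T_0T_0}=0,\qquad F_{HT_0}=-VB\,\Xi^{1/2},\qquad F_{HH}=V-I+VB\,\Xi B'V .$$
For large $k_0$ we have $\|F\|\le1/2$ and $\|\Xi\|\le2$.

Suppose that two independent draws of $H$ share $o$ coordinates besides $j$. Let $J$ consist of $T_0$, $j$ and these shared coordinates. For either draw, the row bounds give
$$\|F_{JJ}\|_F^2\le C(1+o)a^2+C(1+o)^2a^4\le C_1(1+o)a^2 .$$
Suppose that $C_1na^2\le L/4$. By (A.3), (A.4) and (C5),
$$\mathbb E_Q(dP_j/dQ)^2\le\mathbb E\,p^{(1+o)/4}\le p^{1/4}\exp(2k^2p^{-3/4}).$$
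Since $k\le L^2$, this is at most $\sqrt p$ for $p\ge p_0$. Thus (A.2) holds for $n\le cL/a^2$, and hence for $n\le cN_3$. ∎

### A.3 Proof of Theorem 3

If $s\le d+d^{3/2}/\rho$ or $d^2\ge sL$, then $N_*\ge c(\tau^{-2}+\rho^2s)L$. Since $\Delta^2\le Ms\rho^2\tau^2$, Theorem 1 applies.

Otherwise $\ell\le2\log(1+sL/d^2)$, and the hypothesis gives
$$n\ge\frac K2\Big\{\frac L{\tau^2}+\frac{dL}\tau+\rho^2(dL+d^2\ell)+\rho d^{3/2}L\Big\}.\tag{A.5}$$
Condition on the labels as in Section 2.3. Let $u$ be the right side of (2.4), and put $\tilde\mu=\operatorname{soft}_u(\hat\mu)$. On the event (2.4), $|\tilde\mu_i|\le|\mu_i|$ for all $i$. Moreover $\|\mu\|^2\le M\Delta^2\le M^2s\rho^2\tau^2$.

For each $j$, the vector $\xi=\tilde\mu_{-j}/(M\rho\tau)$ therefore meets the conditions of Lemma 5, and it is independent of $U$. Condition on $\hat\mu$, and apply that lemma to the regression of $U_j$ on $U_{-j}$ with $m=\lfloor n_0/2\rfloor$. By (A.5), $\rho r\le C/\sqrt K$. Call the resulting estimator $\hat E_j$.

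With $\hat\theta_j$ as in Step 3, define
$$\tilde\gamma_j=\hat\mu_j-M\rho\tau\hat E_j-\hat\theta_j'(\hat\mu-\tilde\mu)_{-j}.$$
Its error is
$$\tilde\gamma_j-\gamma_j=\big[(\hat\mu-\mu)_j-\theta_j'(\hat\mu-\mu)_{-j}\big]-M\rho\tau(\hat E_j-\xi'\theta_j)-(\hat\theta_j-\theta_j)'(\hat\mu-\tilde\mu)_{-j}.$$
By Lemmas 5 and 6, with high probability,
$$|\tilde\gamma_j-\gamma_j|\le C\big(\sqrt{L/n}+\rho\tau r+dL/n\big)\le C\tau/\sqrt K .$$
For large $K$, a union bound shows that thresholding $\tilde\gamma$ at $\tau/(2M)$ returns $\operatorname{sgn}(\beta)$ with probability at least $1-Cp^{-2}$. ∎

## B Technical Results

### B.1 The Nodewise Lasso

The following bound is standard (Bickel, Ritov and Tsybakov, 2009).

**Lemma 6.** *Let $X$ be as in (C2), and let $y=X\theta+\sigma\varepsilon$ with independent standard Gaussian noise, $\sigma^2\le M$ and $\|\theta\|_0\le d$. Let $\hat\theta$ minimize $\|y-Xv\|^2/(2m)+12M\sqrt{L/m}\,\|v\|_1$, and put $h=\hat\theta-\theta$. If $m\ge CdL$, then with high probability*
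$$\|h\|+\|Xh\|/\sqrt m\le C\sqrt{dL/m},\qquad\|h\|_1\le Cd\sqrt{L/m}.$$

*Proof.* Let $\lambda_1=12M\sqrt{L/m}$ and $J=\operatorname{supp}(\theta)$. By (C2) and Gaussian tails, $\|\sigma X'\varepsilon/m\|_\infty\le\lambda_1/2$ with high probability. Comparing the objective at $\hat\theta$ and at $\theta$ gives
$$\|Xh\|^2/m+\lambda_1\|h_{J^c}\|_1\le3\lambda_1\|h_J\|_1 .$$
Thus $\|h\|_1\le4\sqrt d\|h\|$. By (C3), $\|h\|^2/(64M)\le\|Xh\|^2/m\le3\lambda_1\sqrt d\|h\|$, and the claims follow. ∎

### B.2 Proof of Lemma 5

For a large constant $K_0=K_0(M)$, put
$$t=K_0r\sqrt m/d,\qquad\delta=\sqrt{dL/m},\qquad k=\lceil d^2t^2/L\rceil,\qquad D=\operatorname{diag}(\xi).$$
Assume that $r\le1/K_0$. The constants $c,C$ below do not depend on $K_0$ once it is large, so we may assume that $ct^2\ge\ell\ge1$. We will use the relations
$$t^2\ge\frac Ld\vee\frac{dL^2}m,\qquad dt\le\sqrt m,\qquad\delta\le\frac1{K_0},\qquad d\le k\le\frac{2d^2t^2}L,\qquad se^{-ct^2}\le\frac{d^2}L.\tag{B.1}$$
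The goal is an error of at most $Cdt/\sqrt m$.

**The estimator.** Run the Lasso of Lemma 6 on the first $m$ rows. Let $\hat\theta$ keep its $d$ entries of largest magnitude. Let $\hat\sigma$ be the root mean squared Lasso residual, projected onto $[M^{-1/2},M^{1/2}]$. By Lemma 6 and (C1), with high probability the true parameter lies in
$$\mathcal K=\{(\theta,\sigma):\|\theta\|_0\le d,\ \|\theta-\hat\theta\|\le C_0\delta,\ |\sigma-\hat\sigma|\le C_0\delta,\ M^{-1/2}\le\sigma\le M^{1/2}\}.$$
Condition on the first $m$ rows. From now on $(X,y,\varepsilon)$ refer to the last $m$ rows.

For $g\sim\mathcal N(0,1)$ write $\pi(x,v)=\mathbb P(|x+vg|>t)$. Given a matrix $W\in\mathbb R^{m\times(p-1)}$ with columns $w_i$, define
$$q_i=\pi(0,\hat\sigma\|w_i\|),\qquad\alpha_i=\frac1{1-q_i},\qquad f_i(x)=\alpha_i\big(\operatorname{soft}_t(x)-q_ix\big),$$
$$\hat E_W=\frac1{\sqrt m}\sum_if_i\big(\sqrt m\,\xi_i\hat\theta_i+w_i'(y-X\hat\theta)\big).$$
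Let $\varphi(x)=1\wedge(x-1)_+$. For a constant $C_1=C_1(M)$, define the conditional risk
$$\mathcal R(W)=\sup_{(\theta,\sigma)\in\mathcal K}\ \mathbb E_\varepsilon\,\varphi\Big(\frac{\sqrt m\,|\hat E_W-\xi'\theta|}{C_1dt}\Big),$$
where $y=X\theta+\sigma\varepsilon$ and $X$ is held fixed.

The function $\mathcal R$ is continuous in $W$ and does not involve $\Gamma$. Fix an enumeration of the rational matrices, and let $\hat W$ be the first one with $\mathcal R(\hat W)<\inf\mathcal R+p^{-3}$. It does not depend on $y$. Our estimator is $\hat E_{\hat W}$.

When the true parameter is in $\mathcal K$, the conditional probability of an error above $2C_1dt/\sqrt m$ is at most $\mathcal R(\hat W)$. It therefore suffices to prove that, with high probability over $X$,
$$\mathcal R(W)\le Cp^{-3}\qquad\text{for}\qquad W=X\Gamma^{-1}D/\sqrt m.\tag{B.2}$$
We fix this $W$, and put $b(h)=W'Xh-\sqrt mDh$.

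**Three properties of the design.** Each of the following holds with high probability over $X$.

*(i) For all $i$ and all vectors $v$,*
$$\|w_i\|\le C|\xi_i|,\qquad\|Wv\|\le C\big(\sqrt k\|v\|_\infty+\|v\|_1/\sqrt k\big).$$

Since $kL\le2m$, (C1) and a union bound over supports give $\|X\Gamma^{-1}v\|\le C\sqrt m\|v\|$ for all $k$-sparse $v$. This proves the first claim. For the second, split $v$ into blocks of $k$ entries in decreasing order of magnitude. The first block has norm at most $\sqrt k\|v\|_\infty$. Each later block has norm at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block.

*(ii) For all $2d$-sparse $h$ with $\|h\|\le C_0\delta$,*
$$\|b(h)\|^2\le C\delta^2(s+dL),\qquad\|\operatorname{soft}_{t/4}b(h)\|^2\le C\delta^2(d^2/L+dL).$$

Both norms are convex in $h$. Take a $1/2$-net of the unit ball on each support. The set of such $h$ then lies in the convex hull of at most $(5p)^{2d}$ vectors of norm at most $2C_0\delta$, so it suffices to treat these vectors.

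Fix a nonzero one, $h$. Put $a=\|h\|_\Gamma$ and $\zeta=Xh/a\sim\mathcal N(0,I_m)$. Then $X\Gamma^{-1}=\zeta h'/a+G$, where $G$ is independent of $\zeta$ and has independent $\mathcal N(0,\Gamma^{-1}-hh'/a^2)$ rows. Consequently
$$b(h)=\sqrt m\Big(\frac{\|\zeta\|^2}m-1\Big)Dh+\frac a{\sqrt m}DG'\zeta .$$
Apply (C1) with $x^2=CdL$, where $C$ is large enough that $(5p)^{2d}e^{-x^2/2}\le p^{-3}$. Outside an event of probability $2e^{-x^2/2}$, we have $\|\zeta\|\le C\sqrt m$, and the first term has norm at most $C\delta\sqrt{dL}$. Given such $\zeta$, the second term is centered Gaussian with covariance at most $C\delta^2D^2$. Now use (C4) with $u=0$ and with $u=t/4$, together with (B.1) and the fact that $\operatorname{soft}_u$ is $1$-Lipschitz. A union bound gives (ii).

*(iii) Given $X$, the event*
$$\mathcal E=\big\{\|\operatorname{soft}_{t/4}(\sqrt MW'\varepsilon)\|^2\le C(d^2/L+L)\big\}$$
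*has probability at least $1-p^{-4}$.*

Given $\varepsilon$, the vector $W'\varepsilon$ is $\mathcal N(0,\|\varepsilon\|^2D\Gamma^{-1}D/m)$. By (C1), (C4) and (B.1), the unconditional probability of $\mathcal E^c$ is at most $Cp^{-7}$. Markov's inequality gives (iii).

**Reduction to the noise.** Fix $X$ satisfying (i)–(iii), and fix any $(\theta,\sigma)\in\mathcal K$. By (i),
$$q_i\le e^{-2ct^2/\xi_i^2}\le\xi_i^2e^{-ct^2}\le1/2,$$
with $q_i=0$ when $\xi_i=0$. It follows that $\alpha_i\le2$, that $f_i$ is $1$-Lipschitz, that $|f_i(x)-x|\le2t$, and that $\sum_iq_i\le d^2/L\le k$.

Put $b=b(\theta-\hat\theta)$, $z=\sigma W'\varepsilon+b$ and $F(z)=\sum_if_i(z_i)$. The argument of $f_i$ in $\hat E_W$ is $\sqrt m\xi_i\theta_i+z_i$. Since $\theta$ is $d$-sparse,
$$\sqrt m\,|\hat E_W-\xi'\theta|\le4dt+|F(z)|.\tag{B.3}$$

**The mean of $F(z)$.** Coordinates with $\xi_i=0$ contribute nothing, and for the others $w_i\ne0$ almost surely. Let $\psi_i(x)=\mathbb Ef_i(x+\sigma\|w_i\|g)$. This function is odd, and
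$$\psi_i'(x)=\alpha_i\big[\pi(x,\sigma\|w_i\|)-\pi(0,\hat\sigma\|w_i\|)\big].$$
For $|x|\le t/2$ and $0<v\le C$, both partial derivatives of $\pi(x,v)$ are bounded by
$$C(v^{-1}+tv^{-2})e^{-t^2/(8v^2)}\le Ce^{-ct^2}.$$
Hence $|\psi_i'(x)|\le Ce^{-ct^2}(|x|+\delta|\xi_i|)$ for $|x|\le t/2$. For $|x|>t/2$ we use $|\psi_i(x)|\le|x|\le8\operatorname{soft}_{t/4}(x)^2/t$. So for all $x$,
$$|\psi_i(x)|\le Ce^{-ct^2}(x^2+\delta^2\xi_i^2)+8\operatorname{soft}_{t/4}(x)^2/t .$$
Set $x=b_i$ and sum over $i$. By (ii) and (B.1),
$$|\mathbb E_\varepsilon F(z)|\le C\delta^2\Big(\frac{d^2}L+\frac{dL}t\Big)=C\Big(\frac{d^3}m+\frac{d^2L^2}{mt}\Big)\le Cdt.\tag{B.4}$$

**The fluctuation of $F(z)$.** If $|z_i|>t$, then $|\sigma w_i'\varepsilon|>t/2$ or $|b_i|>t/2$. On $\mathcal E$, property (ii) and (B.1) therefore give
$$\#\{i:|z_i|>t\}\le\frac C{t^2}\Big(\frac{d^2}L+L+\frac{d^2L^2}m\Big)\le C_2k .$$
So on $\mathcal E$, $F(z)$ equals
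$$\tilde F(z)=\max_{|J|\le C_2k}\sum_{i\in J}\alpha_i(z_i-t)-\max_{|J|\le C_2k}\sum_{i\in J}\alpha_i(-z_i-t)-\sum_i\alpha_iq_iz_i ,$$
where $J$ may be empty.

Everywhere we have $|F-\tilde F|\le2\sqrt p\|z\|$. Also $\mathbb E_\varepsilon\|z\|^2\le Cp^2$ by (i) and (ii). By (iii) and the Cauchy–Schwarz inequality, $\mathbb E_\varepsilon|F-\tilde F|\le C$.

Each affine function of $z$ that appears in $\tilde F$ has a coefficient vector $v$ with $\|v\|_\infty\le2$ and $\|v\|_1\le Ck$. By (i), $\tilde F$ is a $C\sqrt k$-Lipschitz function of $\varepsilon$. By (C1), it is within $C\sqrt{kL}\le Cdt$ of its mean with probability at least $1-p^{-3}$.

Together with (B.3) and (B.4), this gives $\sqrt m|\hat E_W-\xi'\theta|\le C_1dt$ with conditional probability at least $1-2p^{-3}$, for a suitable $C_1$. The bound is uniform over $\mathcal K$, which proves (B.2). ∎

## C Tail Bounds

**(C1)** (See Davidson and Szarek, 2001.) A $1$-Lipschitz function of a standard Gaussian vector is within $x$ of its mean with probability at least $1-2e^{-x^2/2}$. With the same probability, an $m\times k$ standard Gaussian matrix $Z$ satisfies $\big|\|Zv\|-\sqrt m\big|\le\sqrt k+x$ for all unit vectors $v$.

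**(C2)** Let $X$ have $m\ge CL$ independent $\mathcal N(0,\Gamma)$ rows of dimension at most $p$, where $\Lambda_{\min}(\Gamma)\ge1/M$ and $\max_j\Gamma_{jj}\le M$. Put $G=X'X/m$. For each fixed $v$, with high probability,
$$\|v\|_G\le2\|v\|_\Gamma,\qquad\max_jG_{jj}\le4M,\qquad\|(G-\Gamma)v\|_\infty\le C\|v\|_\Gamma\sqrt{L/m}.$$
These bounds follow from (C1), Bernstein's inequality for products of Gaussian variables, and a union bound.

**(C3)** (Raskutti, Wainwright and Yu, 2010, Theorem 1.) For the same $X$, with probability at least $1-Ce^{-cm}$,
$$\|v\|_G\ge\tfrac14\|v\|_\Gamma-9\sqrt{ML/m}\,\|v\|_1\qquad\text{for all }v.$$
In particular, if $m\ge CkL$, then $v'Gv\ge\|v\|^2/(64M)$ whenever $\|v\|_1\le5\sqrt k\|v\|$.

**(C4)** Let $\|\xi\|_\infty\le1$ and $\|\xi\|^2\le s$. Let $Z$ be centered Gaussian with covariance at most $v^2\operatorname{diag}(\xi)^2$. For $u\ge0$, with probability at least $1-2e^{-x^2/2}$,
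$$\|\operatorname{soft}_u(Z)\|\le v\big(\sqrt{2s}\,e^{-u^2/(4v^2)}+x\big).$$
Indeed, integrating the Gaussian tail gives $\mathbb E\operatorname{soft}_u(Z_i)^2\le2v^2\xi_i^2e^{-u^2/(2v^2)}$, and (C1) applies.

**(C5)** (Hoeffding, 1963, Theorem 4.) If $A$ and $\tilde A$ are independent uniform $k$-subsets of a set of size $N$, then for $x\ge0$,
$$\mathbb Ee^{x|A\cap\tilde A|}\le\Big(1+\frac kN(e^x-1)\Big)^k\le\exp\Big(\frac{k^2(e^x-1)}N\Big).$$
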